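# THE EXACT ORDER OF THE RELATIVE MINIMAX EXCESS FOR A RANDOM PROBABILITY, AND THE NUMBER OF MOMENTS NEEDED

Claude

*Autonomous unpublished manuscript*

**1. Summary.** A random probability $\Theta$ is to be estimated, with squared error loss, from a binomial $(N,\Theta)$ observation. Skibinsky showed that if the first $N$ moments of $\Theta$ are known, the minimax risk exceeds the Bayes risk by at most $2^{-N}$. In Section 4 this is replaced, for $N\ge4$, by the Bayes risk itself multiplied by
$$C\,2^{-N}N^{1/2}\exp\{-2(\pi\log N)^{1/2}\}.$$
The multiplier is best possible apart from the absolute constant $C$. In Section 5 only $n\le N$ moments are known. The ratio of minimax to Bayes risk tends to one uniformly over priors if $n\ge k(N\log N)^{1/2}$ with a fixed $k>\kappa=0.8138\ldots$. Its supremum tends to infinity if $n\le k(N\log N)^{1/2}$ with a fixed $k<\kappa$. Above this threshold the worst relative excess is determined up to a power of $N$. Section 6 shows that for $n=N$ the ratio is bounded if and only if $N\ge4$.

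**2. Introduction.** An estimate is a vector $t=(t_0,\dots,t_N)\in[0,1]^{N+1}$. Put
$$b_j(\theta)=\binom Nj\theta^j(1-\theta)^{N-j},\qquad \rho_t(\theta)=\sum_jb_j(\theta)(t_j-\theta)^2,\qquad R_N(\mu)=\min_t\int\rho_t\,d\mu,$$
where $\mu$ is any finite measure on $[0,1]$. Write $\mu\sim_n\nu$ if the moments of orders $0,\dots,n$ agree. For a prior $P$ and $1\le n\le N$, let
$$W_{N,n}(P)=\inf_t\sup_{P'\sim_nP}\int\rho_t\,dP'-R_N(P).$$
This is the excess risk left in the empirical Bayes setting of Robbins [5] when each past observation has $n$ trials and the present one has $N$. Let $S_{N,n}$ be the least $S\in[0,\infty]$ such that $W_{N,n}(P)\le S\,R_N(P)$ for every $P$.

Theorem 3 of Skibinsky [8] states that $W_{N,N}\le2^{-N}$. Since a Bayes risk can be arbitrarily small, this gives no bound on $S_{N,N}$, and [8] ends with Robbins' conjecture that $S_{N,N}\to0$. Joshi [3] proved the conjecture, with the rate $O(N^{-1/2})$ as reported in [4, Remark 4.10]. I know of no better published rate. Li and Yang [4] extended the bound $2^{-N}$ to a related regret for random monotone maps. They also obtained a lower bound of order $N^{-1/2}(3.583\ldots)^{-N}$ for $\sup_PW_{N,N}(P)$. Our subject is the relative quantity $S_{N,n}$.

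Throughout, $L=\log N$. The letters $c,C$ denote positive absolute constants, which in Section 5 may depend on $k$. In Sections 3–5 we take $N$ large wherever an estimate requires it. We begin with four standard remarks.

REMARK 1. By the minimax theorem, the first term of $W_{N,n}(P)$ equals $\max_{P'\sim_nP}R_N(P')$. Hence $S_{N,n}$ is the least $S$ for which
$$R_N(\nu)\le(1+S)R_N(\mu)\qquad\text{whenever }\mu\sim_n\nu. \tag{1}$$
In proving (1) we may add a small multiple of Lebesgue measure to both measures. The Bayes estimate for $\mu$ then satisfies $0<t_0<\dots<t_N<1$, and $\rho_t>0$ on $[0,1]$. Such estimates will be called *regular*.

REMARK 2. For $N\ge2$, $\rho_t$ has degree at most $N+1$, and its coefficient of $\theta^{N+1}$ is $-2h_N(t)$, where $h_N(t)=\sum_j(-1)^{N-j}\binom Njt_j$. For regular $t$,
$$|h_N(t)|\le\sum_j\binom{N-1}j(t_{j+1}-t_j)\le C2^NN^{-1/2}. \tag{2}$$

REMARK 3. Let $K(p,\theta)=\int_\theta^p(p-s)\{s(1-s)\}^{-1}ds$, so that $K\ge2(p-\theta)^2$. Then
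$$(N+1)^{-1}e^{-NK(j/N,\theta)}\le b_j(\theta)\le e^{-NK(j/N,\theta)}. \tag{3}$$
If $p$ and $\theta$ are within $O(L^{-1/2})$ of $\frac12$, then $K=2(p-\theta)^2(1+O(1/L))$.

Let $K^+$ equal $K(j/N,\theta)$ for $\theta<j/N$ and $0$ otherwise, and let $\Phi$ be the standard normal distribution function. The inequalities of Zubkov and Serov [9] and of Chernoff give $\Phi(-\sqrt{2NK^+})\le P_\theta(X\ge j)\le e^{-NK^+}$. Thus, uniformly in $j$ and $\theta$,
$$L^{-1}\log\max\{P_\theta(X\ge j),N^{-2}\}=-\min(2,NK^+/L)+o(1). \tag{4}$$
Lower tails are treated symmetrically.

REMARK 4. Put $\vartheta(\phi)=\sin^2(\phi/2)$ and $f[\phi]=f(\vartheta(\phi))$. The image $m$ of the uniform law on $[0,\pi]$ under $\vartheta$ is the arcsine law, whose density is at least $2/\pi$. Define
$$G(f)=\exp\int\log f\,dm,\qquad \Pi_yf(\phi)=\frac1\pi\int_{-\infty}^\infty\frac{y\,f[\psi]\,d\psi}{(\psi-\phi)^2+y^2}.$$
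The function $\cos l\phi$ is a polynomial of degree $l$ in $\vartheta(\phi)$, with leading coefficient $\pm2^{2l-1}$ for $l\ge1$. For $\chi,\psi\in(0,\pi)$,
$$K(\vartheta(\chi),\vartheta(\psi))=\int_\psi^\chi\frac{\cos r-\cos\chi}{\sin r}\,dr. \tag{5}$$
We identify a measure on $[0,1]$ with the corresponding even measure on the circle $\zeta=e^{i\phi}$.

**3. Two properties of risk functions.** A risk function may be extremely small at some points, but its logarithm cannot be small on the average.

LEMMA 1. *Let $t$ be regular, $\rho=\rho_t$ and $y\ge N^{-1/2}$. Then*
$$\int\log^+\frac1{N\rho}\,dm\le C,\qquad \Pi_y\log^+\frac1{N^2\rho}\le C, \tag{6}$$
$$\Pi_y\log\rho\,(\phi)\ge\log\frac{\sin^2\phi+y^2}N-2y-C. \tag{7}$$

PROOF. Since $|\vartheta(\phi)-\vartheta(\psi)|\le|t_j-\vartheta(\phi)|+|t_j-\vartheta(\psi)|$, Schwarz's inequality gives, for $\phi,\psi\in[0,\pi]$,
$$\sqrt{\rho[\phi]}+\sqrt{\rho[\psi]}\ge|\vartheta(\phi)-\vartheta(\psi)|\sum_j\sqrt{b_j[\phi]b_j[\psi]}=|\vartheta(\phi)-\vartheta(\psi)|\cos^N\frac{\phi-\psi}2.$$
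Also $|\vartheta(\phi)-\vartheta(\psi)|\ge|\phi-\psi|\sin\phi/(2\pi)$.

Divide $[0,\pi]$ into $\lceil\sqrt N\rceil$ equal cells, and let $\psi$ minimize $\rho[\cdot]$ in a given cell. In that cell $\rho[\phi]\ge c(\phi-\psi)^2\sin^2\phi$. Therefore
$$\log\rho[\phi]\ge\log(N^{-1}\sin^2\phi)-u(\phi),$$
where $u\ge0$ has mean at most $C$ on every cell. Extend $u$ evenly and periodically. The function $\log^+\{1/(N\sin^2\phi)\}$ also has bounded means on the cells, and the kernel of $\Pi_y$ varies by a bounded factor across a cell. This proves (6). For (7), use in addition that the Poisson integral of $\log\sin^2\phi$ is $\log(\sin^2\phi+\sinh^2y)-2y$. Q.E.D.

The estimate which is $0$ for $X<j$ and $1$ for $X\ge j$ has risk
$$w_j(\theta)=(1-\theta)^2P_\theta(X\ge j)+\theta^2P_\theta(X<j).$$

LEMMA 2. *Let $1\le j\le N$, with $N$ arbitrary. If $S=S_{N,n}<\infty$, there is a polynomial $p$ of degree at most $n$ such that $|p-w_j|\le w_jS/(2+S)$ on $[0,1]$.*

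PROOF. Let $\mu_\eta=\eta^{1/2-j}\delta_\eta+\eta^{j-N-1/2}\delta_{1-\eta}$, and let $\eta\downarrow0$. The contribution of the first atom to $\int b_i\,d\mu_\eta$ tends to $\infty$ for $i<j$ and to $0$ for $i\ge j$. The second atom behaves in the opposite way. So for fixed $\mu$, the Bayes estimate for $\mu+\mu_\eta$ tends to the step estimate, and $\liminf R_N(\mu+\mu_\eta)\ge\int w_j\,d\mu$. The estimate with values $\eta$ and $1-\eta$ gives the matching upper bound. By (1),
$$\int w_j\,d\nu\le(1+S)\int w_j\,d\mu\qquad(\mu\sim_n\nu).$$

The same inequality holds for $f=w_j+\epsilon$, where $\epsilon>0$. By the Jordan decomposition, every signed measure $\sigma$ annihilating the polynomials of degree at most $n$ satisfies $\int f\,d\sigma\le\{S/(2+S)\}\int f\,d|\sigma|$. By the Hahn–Banach theorem, $\|1-p/f\|_\infty\le S/(2+S)$ for some such polynomial $p$. Let $\epsilon\downarrow0$ and take a convergent subsequence of these polynomials. Q.E.D.

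**4. The relative difference in risk when $N$ moments are known.**

THEOREM 1. *There are absolute constants $c,C>0$ such that for all $N\ge4$,*
$$c\,2^{-N}\sqrt N\,e^{-2\sqrt{\pi\log N}}\le S_{N,N}\le C\,2^{-N}\sqrt N\,e^{-2\sqrt{\pi\log N}}.$$

Because $R_N(P)\le1/(4N)$, the theorem makes $\sup_PW_{N,N}(P)$ of smaller order than $2^{-N}N^{-1/2}$. Sharpness is asserted only for the relative bound. Two lemmas precede the proof.

LEMMA 3. *Let $v$ be a polynomial of degree at most $N+1$, positive on $[0,1]$, whose coefficient of $\theta^{N+1}$ is $a$. Put $\beta=|a|4^{-N-1}/G(v)$. If $\mu\sim_N\nu$, then*
$$2\cdot4^N(1+\beta^2)\,G(v)\Big|\int\theta^{N+1}d(\nu-\mu)\Big|\le\int v\,d(\mu+\nu).$$

PROOF. By the Fejér–Riesz theorem, $v[\phi]=|g(\zeta)|^2$, where $g=g_0+\dots+g_{N+1}\zeta^{N+1}$ has real coefficients and no zeros in the closed unit disk. Here $g_0^2=G(v)$ and $|g_0g_{N+1}|=|a|4^{-N-1}$. With $\sigma=\nu-\mu$,
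$$\int\zeta^{-N-1}g^2\,d\sigma=(g_0^2+g_{N+1}^2)\int\cos(N+1)\phi\,d\sigma.$$
The left side is at most $\int v\,d|\sigma|$ in modulus. Now apply Remark 4. Q.E.D.

Let $\ell(\theta)=\log\{\theta/(1-\theta)\}$ and $j_0=\lceil N/2\rceil$.

LEMMA 4. *Let $1\le\tau\le\sqrt N$. Let $\mu\ne0$ be carried by a closed interval $J\subset(0,1)$ such that $|J|\le D$ and $|\ell(J)|\le\pi/\tau$. The Bayes estimate $t$ for $\mu$ satisfies*
$$|h_N(t)|\le C\,\tau D\,2^NN^{-1/2}e^{-\pi\tau}.$$
*Suppose further that both lengths equal their bounds, that $\mu$ is carried by the endpoints of $J$, and that the posterior odds of the right endpoint given $X=j$ are $e^{\pi(j-j_0+1/2)/\tau}$. Then the reverse inequality holds with $c$ in place of $C$.*

PROOF. Let $d\tilde\mu=(1-\theta)^Nd\mu$, and put
$$F(s)=\int e^{s\ell}d\tilde\mu,\qquad t(s)=F(s)^{-1}\int\theta e^{s\ell}d\tilde\mu.$$
Then $t(j)=t_j$, and $t'\ge0$ on the real line. For real $s$ and $|y|<\tau$ we have $|F(s+iy)|\ge F(s)\cos(\pi y/2\tau)$, so $t$ is holomorphic in this strip. As $s\to\pm\infty$, $t(s+iy)$ tends to the extreme points of the support, uniformly in each narrower strip.

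For $0<y<\tau$, symmetrization gives
$$|F(s+iy)|^2\,\mathrm{Im}\,t(s+iy)=\tfrac12\iint(\theta-\theta')\sin\{y(\ell-\ell')\}e^{s(\ell+\ell')}d\tilde\mu\,d\tilde\mu\ge0,$$
where $\ell'=\ell(\theta')$. By Cauchy's theorem, $\int\mathrm{Im}\,t(s+iy)\,ds=y\{t(\infty)-t(-\infty)\}\le yD$.

Let $\varphi(\omega)=\int t'(s)e^{-i\omega s}ds$. Shifting the contour and integrating by parts shows that $\mathrm{Im}\,t(\cdot+iy)$ has Fourier transform $\varphi(\omega)\sinh(y\omega)/\omega$. This is bounded by $yD$. Letting $y\uparrow\tau$, we obtain
$$|\varphi(\omega)|\le D\tau\omega/\sinh\tau\omega.$$
Fourier inversion gives
$$h_N(t)=\frac1{2\pi}\int\varphi(\omega)\frac{(e^{i\omega}-1)^N}{i\omega}\,d\omega,\qquad |h_N(t)|\le\frac{2^N\tau D}\pi\int_0^\infty\frac{|\sin(\omega/2)|^N}{\sinh\tau\omega}\,d\omega.$$
In the two-point case $t$ is logistic, and $\varphi(\omega)=De^{-i\omega(j_0-1/2)}\tau\omega/\sinh\tau\omega$. If $N'$ is the odd one of $N$ and $N+1$, then
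$$|h_N(t)|=\frac{2^N\tau D}\pi\Big|\int_0^\infty\frac{\sin^{N'}(\omega/2)}{\sinh\tau\omega}\,d\omega\Big|.$$

In both integrals, a shift by $2\pi$ multiplies the modulus of the integrand by at most $e^{-2\pi}$. So each is comparable to its part over $(0,2\pi)$. On that interval $\sinh\tau\omega\ge ce^{\tau\omega}\sin(\omega/2)$ and $\sin(\omega/2)\le e^{-(\omega-\pi)^2/8}$, which bounds this part by $CN^{-1/2}e^{-\pi\tau}$. Integration over $[\pi-N^{-1/2},\pi]$ gives the matching lower bound. Q.E.D.

PROOF OF THEOREM 1. Theorem 4 below shows that $0<S_{N,N}<\infty$ for each $N\ge4$, so we may assume $N$ large. Call $j$ *central* if $|j-N/2|\le L\sqrt N$. By Hoeffding's inequality, if two estimates differ by at most $CN^{-2}$ at all central $j$, their values of $h_N$ differ by at most $C'2^NN^{-2}$.

*Upper bound.* Let $\mu\sim_N\nu$, and let the Bayes estimate $t$ for $\mu$ be regular. Write $\rho=\rho_t$, $R=R_N(\mu)$ and $f_j=\int b_j\,d\mu$. Then
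$$R_N(\nu)-R\le Z:=\int\rho\,d(\nu-\mu)=-2h_N(t)\int\theta^{N+1}d(\nu-\mu).$$
Let $q\ge0$ be a polynomial of degree at most $N$ with $\int q\,d\mu\le R$. Lemma 3 with $v=\rho+q$ gives $Z\le\epsilon(4R+Z)$, where $\epsilon=4^{-N}|h_N(t)|/G(v)$. It is therefore enough to choose $q$ so that
$$\epsilon\le C2^{-N}\sqrt N e^{-2\sqrt{\pi L}}. \tag{8}$$

Suppose first that $f_j<Re^{-\sqrt N}$ for some central $j$, and take $q=Rb_j/f_j$. By (3), $\log q\ge\sqrt N/2$ for $|\theta-\frac12|\le N^{-1/3}$. By (6), $\log\{NG(v)\}\ge cN^{1/6}-C$, and (8) follows from (2).

From now on $f_j\ge Re^{-\sqrt N}$ for all central $j$, and $q=0$. Put $x_0=3L^{-1/2}$. Let $x_+$ be the largest $x\in[0,x_0]$ such that, for some central $j$, the posterior given $X=j$ puts mass at least $N^{-2}$ on $[\frac12+x,1]$. Put $x_+=0$ if there is no such $x$. Define $x_-$ symmetrically. We claim that
$$\log\{NG(\rho)\}\ge\frac4\pi(x_++x_-)L-C. \tag{9}$$

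Suppose $x=x_+>3/L$. Let $j$ be a corresponding central index, and put $a_0=\frac12+x$. Since $\int\rho\,d\mu=R$ and $\int_{[a_0,1]}b_j\,d\mu\ge N^{-2}e^{-\sqrt N}R$, there is an $a\in[a_0,1)$ with $\rho(a)\le N^2e^{\sqrt N}b_j(a)$.

If $|i/N-a_0|\le x-1/L$, then $i>j$, and by Remark 3,
$$K(j/N,a_0)-K(i/N,a_0)\ge2(x-L/\sqrt N)^2-2(x-1/L)^2(1+C/L)\ge L^{-2}.$$
As $b_j/b_i$ is decreasing,
$$(t_i-a)^2\le\frac{\rho(a)}{b_i(a)}\le N^2e^{\sqrt N}\frac{b_j(a_0)}{b_i(a_0)}\le N^2(N+1)e^{\sqrt N-N/L^2}\le N^{-2}.$$
Thus the estimate is almost constant on this range of $i$. It follows that $\rho(\theta)\ge1/(4L^2)$ whenever $|\theta-a_0|\le x-2/L$ and $|\theta-a|\ge1/L$.

We have found a subset of $[\frac12,1]$, of length at least $2x_+-6/L$, on which $\log(N\rho)\ge L-2\log L-\log4$. This assertion is trivial if $x_+\le3/L$. The same argument applies to $x_-$. Now (9) follows from (6), the bound $2/\pi$ for the arcsine density, and $x_0\log L=O(1)$.

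If $x_+$ or $x_-$ equals $x_0$, then (2) and (9) give (8), because $12/\pi>2\sqrt\pi$. Otherwise every central posterior puts mass at most $2N^{-2}$ outside $J=[\frac12-x_-,\frac12+x_+]$. The Bayes estimate for $\mu|_J$ is then within $2N^{-2}$ of $t$ at all central $j$. Apply Lemma 4 to it, with
$$D=x_++x_-+1/L,\qquad \tau=\pi(1-4x_0^2)/(4D).$$
Since $\pi\tau=\pi^2/(4D)+O(1)$, we obtain from (9)
$$\epsilon\le C2^{-N}\sqrt N\Big\{\exp\Big(-\frac{\pi^2}{4D}-\frac{4DL}\pi\Big)+N^{-3/2}\Big\}.$$
The two terms in the exponent have product $\pi L$, so their sum is at most $-2\sqrt{\pi L}$. This proves (8).

*Lower bound.* Take $D=\pi^{3/2}/(4\sqrt L)$ and $a_\pm=\frac12\pm\frac D2$. Define $\tau$ by $\pi/\tau=\ell(a_+)-\ell(a_-)$. Then $\pi\tau=\sqrt{\pi L}+o(1)$. Choose masses $A_\pm$ such that $g_\pm(j)=A_\pm b_j(a_\pm)$ satisfy
$$g_+(j_0)=N^{-2},\qquad g_+(j)/g_-(j)=e^{\pi(j-j_0+1/2)/\tau}.$$
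Let $\mu_0=A_+\delta_{a_+}+A_-\delta_{a_-}$, with Bayes estimate $t^0$.

By unimodality of the binomial law, $g_+(j)\le N^{-2}$ for $j\le j_0$, and $g_-(j)\le N^{-2}$ for $j\ge j_0$. For the same reason $g_+(j)+g_-(j)\ge\frac12N^{-2}$ for central $j$. If $|j/N-\frac12|\ge D+1/L$, Remark 3 gives $K(j/N,a_\pm)-K(j_0/N,a_\pm)\ge D/L$, so both $g_\pm(j)\le N^{-2}$.

Define
$$u(\theta)=\begin{cases}N^{-5},&|\theta-\frac12|\le N^{-1/4},\\ N^{-1},&N^{-1/4}<|\theta-\frac12|\le D+2/L,\\ 1,&\text{otherwise.}\end{cases}$$
Then $\log G(u)=-4DL/\pi+O(1)=-\sqrt{\pi L}+O(1)$. Let $H$ be the outer function in the disk with boundary modulus $u[\phi]$ and $H(0)=G(u)$. Its Taylor coefficients are real. Put
$$d\sigma=\mathrm{Re}(\zeta^{N+1}H)\,dm,\qquad \mu_\pm=\mu_0+u\,dm\pm\sigma.$$
These are positive measures, $\mu_+\sim_N\mu_-$, and $|\int\theta^{N+1}d\sigma|=4^{-N-1}G(u)$.

Consider the estimate which equals $j/N$ when $|j/N-\frac12|\ge D+1/L$, and otherwise equals $a_+$ or $a_-$ according as $j\ge j_0$ or $j<j_0$. The atoms contribute at most $2(N+1)N^{-2}$ to its integrated risk. Its risk is at most $C/N$ where $u=1$, and elsewhere $u\le1/N$. Hence $R_N(\mu_\pm)\le C/N$.

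For central $j$, (3) gives $\int b_ju\,dm\le CN^{-5}$. So the Bayes estimates $t^\pm$ for $\mu_\pm$ differ from $t^0$ by $O(N^{-3})$ there. By Lemma 4, $h_N(t^+)$ and $h_N(t^-)$ have the same sign, and both have modulus at least $c2^NN^{-1/2}e^{-\sqrt{\pi L}}$.

Finally, $R_N(\mu_+)-R_N(\mu_-)$ lies between the two numbers
$$\int\rho_{t^\pm}\,d(\mu_+-\mu_-)=-4h_N(t^\pm)\int\theta^{N+1}d\sigma.$$
Its modulus is thus at least $c2^{-N}N^{-1/2}e^{-2\sqrt{\pi L}}$. Divide by $C/N$ and use (1). Q.E.D.

**5. The number of moments needed.** Let $\gamma=0.27846\ldots$ be the root of $\gamma+\log\gamma+1=0$. Then $\log A\le\gamma(1+A)$ for all $A>0$, with equality at $A=1/\gamma$. Put
$$\kappa=\frac2\pi(1+\gamma),\qquad I(x)=\frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x),$$
with $I(1)=\log2$.

THEOREM 2. *Fix $k>0$.*

(a) *If $k>\kappa$, then $S_{N,n}\le N^{-(k-\kappa)^2/2+o(1)}$, uniformly for $k\sqrt{N\log N}\le n\le N$.*

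(b) *If $k<\kappa$, there is an $\eta>0$ such that $S_{N,n}\ge N^\eta$ for all large $N$ and all $n\le k\sqrt{N\log N}$.*

THEOREM 3. *Fix $k>\kappa$. As $N\to\infty$, uniformly for $k\sqrt{N\log N}\le n\le N$,*
$$\log S_{N,n}=-N\,I(n/N)+O(\log N).$$

The upper bounds rest on the next lemma. For a polynomial $f$ positive on $[0,1]$ and $y>0$, define
$$M_y(f)=\max_\phi|f[\phi+iy]|\exp\{-\Pi_y\log f(\phi)\},\qquad \Lambda(y)=\frac1{2\pi}\int_0^{2\pi}\frac{d\phi}{|1-e^{-y+i\phi}|}.$$
The function $\Lambda$ is decreasing, and $1\le\Lambda(y)\le C\log(2+1/y)$.

LEMMA 5. *If $\epsilon=\Lambda(y)e^{-(n+1)y}\sup_tM_y(\rho_t)\le\frac18$, the supremum being over regular $t$, then $S_{N,n}\le6\epsilon$.*

PROOF. Let $f=\rho_t$ with $t$ regular, and let $M=M_y(f)$. Let $H$ be the square of the Fejér–Riesz factor of $f$ having no zeros in the closed disk. The function $u=f/H$ of $\zeta$ is holomorphic for $0<|\zeta|\le1$. It has modulus $1$ on the unit circle, where $\bar u^2=H/\bar H$. Its modulus is at most $M$ on $|\zeta|=e^{-y}$.

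Let $\mu\sim_n\nu$, $\sigma=\nu-\mu$ and $T=\int f\,d(\mu+\nu)$. As a distribution on the circle, $\sigma=\sigma_++\overline{\sigma_+}$, where $\sigma_+=\sum_{l>n}\hat\sigma(l)\zeta^l$. The function $F=H\sigma_+$ is holomorphic in the disk and contains only powers $l>n$. On the circle,
$$H\sigma=F+\overline{u^2F},\qquad f\sigma=uF+\overline{uF}.$$

Let $F_y$ and $g$ be the restrictions of $F$ and $u^2F$ to $|\zeta|=e^{-y}$, regarded as functions of $\phi$. Let $\Gamma_y=\sum_{l>n}e^{-ly+il\phi}$. Comparison of Fourier coefficients in the first identity gives
$$F_y=\Gamma_y*(H\sigma)-\Gamma_{2y}*\bar g.$$
Use normalized $L^1$ norms, and put $A=\|F_y\|_1$. We have $\|\Gamma_y\|_1=\Lambda(y)e^{-(n+1)y}$ and $\|g\|_1\le M^2A$, while $H\sigma$ has total variation at most $T$. Hence $MA\le\epsilon T+\epsilon^2MA$.

By the second identity, $\int f\,d\sigma$ is twice the real part of the constant Laurent coefficient of $uF$. Computing it on $|\zeta|=e^{-y}$, we find
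$$\int f\,d\sigma\le2MA\le2\epsilon T/(1-\epsilon^2).$$
For $\epsilon\le\frac18$ this implies $\int f\,d\nu\le(1+6\epsilon)\int f\,d\mu$. Apply Remark 1. Q.E.D.

By (4) and (5), logarithms of tail probabilities have Gaussian limits away from the ends of the interval and Poisson limits near them. The limit profiles are
$$Q(v)=-\min\big(2,\tfrac12v_+^2\big),\qquad Q_B(v)=-\min\Big(2,\int_{\min(|v|,B)}^B\frac{B^2-r^2}{2r}\,dr\Big),\quad 0<B<\infty.$$
Let $U$ and $U_B$ be their bounded harmonic extensions to the upper half-plane.

LEMMA 6. *If $\mathrm{Im}\,\xi>0$, then*
$$Q_B(|\xi|)-U_B(\xi)\le\kappa\,\mathrm{Im}\,\xi,\qquad Q(\mathrm{Re}\,\xi)-U(\xi)\le\kappa\,\mathrm{Im}\,\xi.$$

PROOF. The second inequality follows from the first on letting $B\to\infty$, since $Q_B(B-v)\to Q(v)$ locally uniformly. For the first, symmetry allows us to take $\xi=|\xi|e^{i\alpha}$ with $0<\alpha\le\pi/2$.

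Put $V(a)=\log(1/a)-(1-a^2)/2$, and define $a\in(0,1)$ by $B^2V(a)=4$. Then
$$U_B(\xi)=-\frac1\pi\int_{aB}^B\frac{B^2-r^2}{2r}\arg\frac{\xi-r}{\xi+r}\,dr,\qquad \Psi:=-\frac{\partial U_B}{\partial\alpha}=\frac1\pi\mathrm{Re}\int_{aB}^B\frac{\xi(B^2-r^2)}{\xi^2-r^2}\,dr.$$
The function $\Psi$ is harmonic in the first quadrant. It vanishes on the imaginary axis and at infinity, and tends to $-\infty$ at $aB$. At every other point $\xi=Bx>0$ it has the boundary value $\xi Bg(x)/\pi$, where
$$g(x)=1-a+\frac{1-x^2}{2x}\log|A|,\qquad A=\frac{(1+x)(x-a)}{(1-x)(x+a)},$$
and $g(1)=1-a$. We shall prove that
$$g(x)\le(1+\gamma)\sqrt{V(a)}. \tag{10}$$
The maximum principle then gives $\Psi\le\kappa\,\mathrm{Re}\,\xi$, and integration in $\alpha$ completes the proof.

Unless $\sqrt a<x<1$, we have $g(x)\le1-a\le\sqrt{V(a)}$. So assume $\sqrt a<x<1$.

Suppose $a=s^2\ge\frac14$. From $\log A\le\gamma(1+A)$ and $\gamma<\frac13$,
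$$g(x)\le(1-a)\Big(1+\gamma\frac{1+x}{x+a}\Big)\le(1-s^2)(1+\gamma/s)\le(1+\gamma)\,l(s),$$
where $l(s)=(1-s^2)(3s+1)/(4s)$. The function $V(s^2)-l(s)^2$ vanishes at $s=1$. Its derivative is
$$-\frac{(1-s^2)(1-s)(2s-1)(s^2+6s+1)}{8s^3},$$
which is nonpositive on $[\frac12,1]$. This gives (10).

Suppose $a\le\frac14$. Since $\frac12\log A=\mathrm{artanh}\,x-\mathrm{artanh}(a/x)$, the power series for artanh gives
$$g(x)\le2-\tfrac23x^2-a/x^2\le2-2\sqrt{2a/3}.$$
The function $\frac54\sqrt{V(a)}+2\sqrt{2a/3}$ decreases on $(0,\frac14]$, because there
$$\tfrac23aV(a)\le\tfrac2{3e}<\tfrac{25}{64}(1-a^2)^2.$$
Its value at $\frac14$ is $2.013\ldots>2$. As $\gamma>\frac14$, (10) follows. Q.E.D.

PROOF OF THEOREM 2. Put $\lambda=\sqrt{L/N}$.

(a) Let $\delta=k-\kappa$ and $y=\delta\lambda$. Since $e^{-ny}\le N^{-k\delta}$, Lemma 5 reduces the assertion to
$$\limsup_{N\to\infty}L^{-1}\log\sup_tM_y(\rho_t)\le\tfrac12\delta^2+\kappa\delta. \tag{11}$$
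Take any sequences of regular estimates $t$ and points $\phi$. By symmetry we may assume $0\le\phi\le\pi/2$, and we pass to subsequences freely. Write $\rho=\rho_t$ and $z=\vartheta(\phi+iy)$.

Define $\phi'\in[0,\pi/2]$ by $\cos\phi'=\cos\phi/\cosh y$, and let $\theta'=\vartheta(\phi')$. Then $|z|=\theta'\cosh y$ and $|1-z|=(1-\theta')\cosh y$, so
$$|b_j(z)|=b_j(\theta')\cosh^Ny. \tag{12}$$
Put $s=\lambda(\phi+\lambda)$. For bounded complex $v$ we have $|\vartheta(\phi+\lambda v)-\theta'|=O(s)$. Therefore
$$|\rho(z)|\le N^{\delta^2/2}\{2\rho(\theta')+Cs^2\}. \tag{13}$$
If $\rho(\theta')\le L^2s^2$, then (7) gives $\exp\Pi_y\log\rho(\phi)\ge cs^2/L$, and the required bound follows from (13).

Assume then that $\rho(\theta')>L^2s^2$. In the identity
$$\rho(\theta')=\int_0^12x\,P_{\theta'}(|t_X-\theta'|\ge x)\,dx,$$
the range $x\le Ls/2$ contributes at most a quarter. Also $Ls/2\ge1/N$. Hence there is an $x\in[Ls/2,1]$ such that
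$$x^2P_{\theta'}(E)\ge\rho(\theta')/(6L),$$
where $E$ is one of the events $\{t_X\ge\theta'+x\}$ and $\{t_X\le\theta'-x\}$. Because $t$ is increasing, $E$ has the form $\{X\ge j\}$ or $\{X\le j\}$. Define
$$q_N(v)=L^{-1}\log\max\{P_{\vartheta(\phi+\lambda v)}(E),N^{-2}\}\in[-2,0],\qquad v_N=(\phi'-\phi)/\lambda.$$
By (13),
$$L^{-1}\log\{|\rho(z)|/x^2\}\le\tfrac12\delta^2+q_N(v_N)+o(1). \tag{14}$$

On any bounded range of $v$ we eventually have $|\vartheta(\phi+\lambda v)-\theta'|\le x/2$, and so $\rho[\phi+\lambda v]\ge\frac14x^2P_{\vartheta(\phi+\lambda v)}(E)$. Thus $L^{-1}\log\{\max(\rho[\phi+\lambda v],N^{-2})/x^2\}$ is at least $q_N(v)-o(1)$ on bounded ranges, and it is at least $-2$ everywhere. By (6), removing the truncation at $N^{-2}$ costs only $O(1/L)$ in the Poisson integral. Consequently
$$L^{-1}\{\Pi_y\log\rho(\phi)-\log x^2\}\ge\frac1\pi\int\frac{\delta\,q_N(v)}{v^2+\delta^2}\,dv-o(1). \tag{15}$$

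Let $\vartheta(\chi)=j/N$ with $\chi\in[0,\pi]$. Along a subsequence, one of the following holds.

(i) $\phi/\lambda\to\infty$. Then $v_N\to0$. If $(\chi-\phi)/\lambda$ has a finite limit, (4) and (5) show that $q_N$ tends locally uniformly to a translate of $Q$ or of its reflection. If the limit is infinite, monotonicity of the tails shows that $q_N$ tends to a constant.

(ii) $\phi/\lambda\to\xi_0<\infty$. Then $\xi_0+v_N\to|\xi_0+i\delta|$. Also $\theta'=O(s)<x$, so $E$ is an upper tail. Let $\chi/\lambda\to B\in[0,\infty]$. By (4) and (5), $q_N(v)\to Q_B(\xi_0+v)$ locally uniformly for $v\ne-\xi_0$, where $Q_0=0$ and $Q_\infty=-2$.

In either case, subtract (15) from (14), and apply dominated convergence and Lemma 6. This proves (11).

(b) Since $S_{N,n}$ is nonincreasing in $n$, take $n=\lfloor k\sqrt{NL}\rfloor$. If the assertion fails, then $\log(2+S_{N,n})=o(L)$ along a subsequence. Take $j=\lceil L^2\rceil$ and $f=w_j+N^{-2}$. By Lemma 2 there is a polynomial $p$ of degree at most $n$ with $\log p=\log f+o(L)$ uniformly on $[0,1]$.

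Let $\vartheta(\chi)=j/N$, so that $\chi/\lambda\to\infty$. For fixed $v$ we have $\vartheta(\chi-\lambda v)^2=N^{-2+o(1)}$. Hence (4) and (5) show that $L^{-1}\log p[\chi-\lambda v]\to Q(v)$ boundedly.

The function $\log|p[\cdot]|$ is subharmonic in the plane. Since $\zeta^np$ is a polynomial in $\zeta$,
$$\log|p[\psi\pm iy]|\le ny+\Pi_y\log p(\psi),\qquad y>0.$$
Apply the submean inequality on the circle with centre $\chi-\lambda v$ and radius $\delta\lambda$, and let $N\to\infty$. For every real $v$ and every $\delta>0$ we obtain
$$Q(v)\le\frac1\pi\int_0^\pi\{U(v+\delta e^{i\alpha})+k\delta\sin\alpha\}\,d\alpha. \tag{16}$$

Near each $v\in(0,2)$, $U$ is smooth up to the boundary. Its inward normal derivative there is
$$\frac1\pi\,\mathrm{p.v.}\!\int\frac{Q'(r)}{r-v}\,dr=-\frac1\pi\Big(2+v\log\frac{2-v}v\Big).$$
At $v=2\gamma/(1+\gamma)$ this equals $-\kappa$. Then (16) says that $0\le(2/\pi)(k-\kappa)\delta+o(\delta)$ as $\delta\downarrow0$, which is impossible for $k<\kappa$. Q.E.D.

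PROOF OF THEOREM 3. Theorem 1 covers $n=N$, so let $n<N$. Choose $y$ with $\tanh y=n/N$. Then $y\ge N^{-1/2}$, $\cosh^2y\le N$, and $e^{-ny}\cosh^Ny=e^{-NI(n/N)}$.

For $z=\vartheta(\phi+iy)$ we have $|t_j-z|\le\cosh y$. By (6) and (12), $M_y(\rho_t)\le CN^2\cosh^{N+2}y$. Since $I(x)\ge x^2/2$, Lemma 5 applies when $n\ge3\sqrt{NL}$, and it gives
$$S_{N,n}\le CN^3L\,e^{-NI(n/N)}.$$
For smaller $n$ we have $NI(n/N)=O(L)$, and Theorem 2(a) supplies the upper bound.

For the lower bound, Lemma 2 shows that every Fourier coefficient of $w_j[\cdot]$ of order greater than $n$ has modulus at most $S_{N,n}/2$. Now $w_j[\phi]-w_{j+1}[\phi]=b_j[\phi]\cos\phi$. Sum this over the middle index if $N$ is even, and over the two middle indices if $N$ is odd. With $N'$ the odd one of $N$ and $N+1$, we find that a difference of two of the $w_j$ equals
$$c_N\cos\phi\,\sin^{N'-1}\phi,\qquad c_N\ge1/(N+1).$$
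Let $l$ be the odd one of $n+1$ and $n+2$, so that $l\le N'$. The Fourier coefficient of order $l$ gives
$$S_{N,n}\ge c_N\frac l{N'}\,2^{-N'}\binom{N'}{(N'+l)/2}\ge N^{-C}e^{-NI(n/N)},$$
by Stirling's formula. Q.E.D.

**6. Examples: small $N$.** Skibinsky [8, Section 6] observed that the relative excess is unbounded for $N=1,2$, and suggested that $N=3$ behaves differently. The change actually occurs one step later.

THEOREM 4. *$S_{N,N}=\infty$ for $N=1,2,3$, and $0<S_{N,N}<\infty$ for every $N\ge4$.*

PROOF. For $N=1,2,3$ respectively, the functions
$$w_1=\theta(1-\theta),\qquad w_2=2\theta^2(1-\theta),\qquad w_2=4\theta^2(1-\theta)^2$$
have $N+1$ zeros in $[0,1]$, counted with multiplicity. No polynomial of degree at most $N$ lies between two positive multiples of such a function. By Lemma 2, $S_{N,N}=\infty$.

Let $N\ge4$. Since $w_N$ has degree $N+1$, Lemma 2 gives $S_{N,N}>0$. Next put $\beta(t)=2|h_N(t)|4^{-N-1}/G(\rho_t)$. This is continuous on $[0,1]^{N+1}$, by continuity of the Mahler measure of a polynomial.

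We have $G(|\theta-z|)\ge\frac14$, with equality only for $z\in[0,1]$. So $\beta(t)<1$ unless $\rho_t$ has $N+1$ zeros in $[0,1]$. An interior zero forces $t$ to be constant, and $\rho_t$ then has degree two. A zero at an endpoint has multiplicity at most two, as the terms $j=0$ and $j=N$ show. Hence $\beta^*=\max_t\beta(t)<1$.

Lemma 3 with $v=\rho_t$, for regular $t$, now gives
$$\int\rho_t\,d\nu\le\Big(\frac{1+\beta^*}{1-\beta^*}\Big)^2\int\rho_t\,d\mu\qquad(\mu\sim_N\nu).$$
Apply Remark 1. Q.E.D.

**7. Acknowledgment and conjecture.** The problem and the functional $h_N$ come from [8]. Lemma 1 uses Le Cam's two-point argument and is in the spirit of the superefficiency bounds of Barron and Hengartner [1]. Lemma 3 is a dual form of the classical Markov–Bernstein–Szegő bounds for weighted Chebyshev polynomials, surveyed in [6]. Lemma 5 adapts the treatment of past and future by Helson and Szegő [2]. The use of a normal derivative to locate the threshold follows the theory of approximation with varying weights [7].

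I conjecture that $2^NN^{-1/2}e^{2\sqrt{\pi\log N}}S_{N,N}$ converges. Theorem 1 proves only that it stays between two positive constants. The critical case $n\sim\kappa\sqrt{N\log N}$ is also left open.
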